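\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nh}{\mathcal{N}_h}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\IGN}{\textsf{IGN}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Concerning the Convergence of\\ Activated Graph Normalization on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Graph Normalization (\IGN) repeatedly divides the weight of each node of a graph by the total weight of its closed neighborhood and applies an activation function to the quotient. In 2020, Guigues proved its convergence on complete graphs and near maximal independent sets. He conjectured that it always converges, and that a suitable activation sends distinct weights to a maximal independent set. His general convergence theorem of 2026 concerns a variant without non-linear activation.

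We prove that \IGN{} converges on every graph, from all positive weights, for every continuous strictly increasing activation which is tame, that is, definable in an o-minimal structure. If the activation is also $C^1$, is not flat at $0$, and is either strictly convex or a symmetric sigmoid, then the limit is the indicator of a maximal independent set for an open set of weights of full measure. All the power and sigmoid activations proposed by Guigues meet these conditions.

Taken literally, both conjectures are false. There is a $C^\infty$ strictly convex activation with a non-convergent orbit, and no single convex or sigmoid activation sends all distinct weights on the path of order $3$ to maximal independent sets.
\end{abstract}

\tableofcontents

\section{Introduction}
The maximum weight independent set problem asks for a heaviest set of pairwise non-adjacent nodes in a graph. It is NP-hard, and the usual heuristics make discrete choices through which no gradient can be propagated. A solver placed inside a learning system should instead consist of differentiable steps, and should still end on a feasible solution. Even for the assignment problem, the standard differentiable tool, the Sinkhorn--Knopp algorithm \cite{SK}, ends on a fractional one.

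Guigues \cite{G20} proposed the iteration
\begin{equation}\label{eq_ign}
x_i^{k+1}=h\left(\frac{x_i^k}{x_i^k+\sum_jA_{ij}x_j^k}\right),
\end{equation}
where $A$ is the adjacency matrix, $x^0$ is the vector of weights and $h$ is a convex or sigmoid activation. His global convergence theorem \cite[Theorem 4.1]{G20} is for complete graphs, where a unique largest weight is eventually selected. On other graphs his convergence results are local: in particular, maximal independent sets are attractive. He left two conjectures:
\begin{enumerate}
\item[(C1)] the sequence \eqref{eq_ign} always has a limit \cite[Conjecture 1.1]{G20};
\item[(C2)] for a suitable non-linear $h$ and pairwise distinct weights, the limit is the indicator of a maximal independent set \cite[Conjecture 1.2]{G20}.
\end{enumerate}

The closest later work is also by Guigues \cite{G26}. There the activation is removed, the adjacency matrix is rescaled by node weights and by a factor $\gamma$, and binarization is driven by the choice $\gamma>1$. The resulting map is a majorization--minimization step for a quadratic energy, in the manner of Lee and Seung \cite{LS}, and \cite[Theorem 2]{G26} states that its orbits converge. This covers (C1) when $h$ is the identity. We know of no earlier convergence theorem for \eqref{eq_ign} on arbitrary graphs with a non-linear $h$.

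We prove two such theorems.
\begin{itemize}
\item Theorem~\ref{th_conv} establishes (C1) for every continuous strictly increasing $h$ with $h(0)=0$ which is \emph{tame}. This includes all such functions that are analytic on $[0,1]$, or given on finitely many pieces by formulas in powers, exponentials and logarithms. Neither convexity nor differentiability is needed. The theorem allows symmetric nonnegative edge weights and a different function at each node, and so contains the convergence of the iteration of \cite{G26}.
\item Theorem~\ref{th_main} establishes (C2) with ``almost all weights'' in place of ``distinct weights'', for tame $C^1$ activations which are not flat at $0$ and are strictly convex or symmetric sigmoids. It applies to both families of \cite{G20}, for all values of their parameters.
\end{itemize}
We also show that tameness cannot be replaced by smoothness in the first theorem. In the second, the exceptional set of weights cannot be reduced to ties, and neither non-flatness nor symmetry can be omitted.

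Several of our tools are borrowed. The energy below combines the quadratic form of \cite{G26} with an integral involving $h^{-1}$, as in the neural network energies of \cite{CG,Hop}. The passage from a gradient inequality to a convergent series is the {\L}ojasiewicz argument \cite{AMA,ABS}, and a gradient scaled by $\sqrt{x}$ is used by Chen and So \cite{CS} to treat boundary limits of entropic descent. The avoidance of unstable fixed points follows the scheme of \cite{LSJR,PP}. The particular difficulty of \eqref{eq_ign} is that its denominators may tend to $0$, while $h'$ may vanish. The main new ingredient is a descent inequality which involves neither of them.

\subsection{Outline of the paper}
Section~\ref{sec_def} fixes the vocabulary and section~\ref{sec_basic} introduces the energy. Section~\ref{sec_general} gives the results on general graphs: existence of the limit, its identification, its stability, and the size of the basins. Section~\ref{sec_sharp} tests the hypotheses, mostly on the path of order $3$. Section~\ref{sec_ap} specializes to the assignment problem and section~\ref{sec_disc} collects some remarks. The longer proofs are in the appendix.

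\section{Definitions and notations}\label{sec_def}
Unless stated otherwise, $A$ is the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$. We put $B=A+I$. A vector $x\ge0$ is \textbf{normalizable} if $Bx>0$, and we then set $\N_i(x)=x_i/(Bx)_i$ and $\Nh(x)=h(\N(x))$, with $h$ acting on each component. The \textbf{orbit} of $x^0$ is the sequence $x^{k+1}=\Nh(x^k)$. A node of weight zero keeps that weight and has no effect on the others, so we always take $x^0>0$.

We write MIS for maximal independent set and $\ind(S)$ for the indicator vector of $S$. An independent set $S$ is maximal exactly when $\ind(S)$ is normalizable. The \textbf{basin} of a MIS $S$ is the set of all $x^0>0$ whose orbit tends to $\ind(S)$. A \textbf{cluster} of $x$ is a connected component of the subgraph induced by its support.

\begin{definition}\label{def_act}
An \textbf{activation} is a continuous function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$, of one of two kinds:
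\begin{enumerate}
\item \textbf{convex}: $h$ is strictly convex on $[0,1]$;
\item \textbf{sigmoid}: $h$ fixes $1/2$, is strictly convex to its left and strictly concave to its right.
\end{enumerate}
A sigmoid is \textbf{symmetric} if $h(1-y)=1-h(y)$. An activation is \textbf{non-flat} if $h(y)\ge y^a$ for some $a>0$ and all small $y>0$.
\end{definition}

These activations are those of \cite[Definition 2.3]{G20}, with continuity made explicit. They are strictly increasing and their right derivative at $0$ satisfies $h'(0)<1$. On the interval of convexity, $h(y)/y$ is strictly increasing and at most $1$. A sigmoid satisfies $h(y)>y$ on $(1/2,1)$. If $h$ is $C^1$, then $h'>0$ on $(0,1)$, and $yh'(y)>h(y)$ at every $y>0$ of the interval of convexity.

\begin{definition}
A finite family of functions is \textbf{tame} if its members are definable in a common o-minimal expansion of the real field.
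\end{definition}

We refer to \cite{DM} for this notion. The structure $\R_{\mathrm{an},\exp}$ contains all the examples named in the introduction. In particular, the two families of \cite{G20},
\[
p_{a,t}(y)=\frac{(y+t)^a-t^a}{(1+t)^a-t^a}\quad(a>1,\ t\ge0),
\]
\[
s_a(y)=\frac12+\frac{\tanh(a(2y-1)/4)}{2\tanh(a/4)}\quad(a>0),
\]
are tame. They are also $C^1$ and non-flat, $p_{a,t}$ is convex, and $s_a$ is a symmetric sigmoid.

Algebraic operations, composition and inversion preserve definability. We use three further facts.
\begin{enumerate}
\item[(T1)] A tame function on $(0,1)$ is monotone on some interval $(0,\delta)$ \cite{DM}.
\item[(T2)] Every o-minimal expansion of the real field has an o-minimal expansion in which the primitives of its continuous definable functions on open intervals are definable \cite{Sp}.
\item[(T3)] If $f$ is a positive, differentiable, tame function on a bounded open subset of $\R^n$, then there are $\rho>0$ and a positive, increasing, tame $C^1$ function $\Psi$ on $(0,\rho)$ such that $\Psi'(f)\norm{\nabla f}\ge1$ wherever $f<\rho$ \cite[Theorem 1]{Ku}.
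\end{enumerate}
In (T3) we may take $\Psi$ concave. Indeed $\Psi'$ is monotone near $0$, and if it is nondecreasing there, it is bounded near $0$ and a linear $\Psi$ will do. Norms without a subscript are Euclidean unless stated otherwise.

\section{Basic properties of activated normalization}\label{sec_basic}
We first record the local attractivity found in \cite{G20}, in a form which needs no smoothness.

\begin{proposition}\label{prop_open}
For every activation and every MIS $S$, the basin of $S$ is open and contains all positive vectors close enough to $\ind(S)$.
\end{proposition}
\begin{proof}
Since $h'(0)<1$, we can choose $\theta<1$, then $\eta>0$, then $\delta>0$, so that $h(t/(1-\eta))\le\theta t$ for $0\le t<\delta$ and $h\big(\frac{1-\eta}{1-\eta+n\delta}\big)>1-\eta$. Consider the open set of positive $x$ with $x_i>1-\eta$ on $S$ and $x_j<\delta$ off $S$. It is invariant, and on it each step multiplies the weights off $S$ by at most $\theta$. The basin is the union of the iterated preimages of this set.
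\end{proof}

The energy exists in a wider setting. Let $A$ be any symmetric matrix with nonnegative entries, loops allowed. Let $h_1,\dots,h_n$ be continuous strictly increasing real functions on $[0,1]$ with $h_i(0)=0$, and consider
\begin{equation}\label{eq_gen}
x\mapsto x^+,\qquad x_i^+=h_i\big(x_i/(Bx)_i\big).
\end{equation}
A node whose row in $A$ is zero is constant after one step and does not interact with the others. When such nodes are discarded, the map takes its values in $\Omega=\prod_i(0,h_i(1))$. Put $g_i=h_i^{-1}$ and define on $\Omega$
\begin{equation}\label{eq_energy}
E(x)=\frac12x^tBx+\sum_i\int_{x_i}^{h_i(1)}\frac{t}{g_i(t)}\,dt .
\end{equation}
This function is nonnegative and $C^1$.

\begin{restatable}{proposition}{propenergy}\label{prop_energy}
In the setting of \eqref{eq_gen}, with no zero row in $A$, every $x\in\Omega$ satisfies:
\begin{enumerate}
\item[(a)] $\displaystyle \partial_iE(x)=x_i\Big(\frac1{g_i(x_i^+)}-\frac1{g_i(x_i)}\Big)$;
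\item[(b)] $\displaystyle E(x)-E(x^+)\ge\sum_i\int_{x_i}^{x_i^+}t\Big(\frac1{g_i(t)}-\frac1{g_i(x_i^+)}\Big)dt\ge0$;
\item[(c)] $\displaystyle E(x)-E(x^+)\ge\frac14\sum_ig_i(x_i^+)\,\big(\partial_iE(x^+)\big)^2$.
\end{enumerate}
\end{restatable}

Part (b) is what a majorization--minimization argument gives. Its strength depends on the slopes of the $h_i$. Part (c) comes from the gap between the energy and its majorant, which that argument discards. Its constant is the same for all graphs and all functions $h_i$.

\section{General graphs}\label{sec_general}
\subsection{Convergence}

\begin{restatable}{theorem}{thconv}\label{th_conv}
Let $A$ be a symmetric matrix with nonnegative entries. Let $h_1,\dots,h_n$ be a tame family of continuous strictly increasing functions on $[0,1]$ with $h_i(0)=0$. Then the iteration \eqref{eq_gen} converges from every $x^0>0$. In particular, \IGN{} with a tame activation converges on every graph, from all positive weights.
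\end{restatable}

The proof does not keep the orbit away from the non-normalizable vectors, where the map is singular. This would be impossible, since proposition~\ref{prop_examples} exhibits orbits which converge to such a vector.

\subsection{Limits}
\subsubsection{Identification}
For tame activations, a singular limit can only be caused by flatness at $0$.

\begin{restatable}{proposition}{propnorm}\label{prop_norm}
For a tame non-flat activation and any graph, the limit of every positive orbit is a normalizable fixed point of $\Nh$. In particular it is never the indicator of a non-maximal independent set.
\end{restatable}

The corresponding local statement, \cite[Theorem 5.4]{G20}, assumes that $h'$ never vanishes. Here $h'(0)=0$ is allowed, as for $h(y)=y^2$.

\subsubsection{Stability}
If the support of a normalizable fixed point contains no edge, its nonzero weights equal $h(1)=1$, so it is the indicator of a MIS. The next result deals with all the other fixed points at once, without listing them.

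\begin{restatable}{proposition}{propunstable}\label{prop_unstable}
Let $h$ be a $C^1$ activation which is convex or a symmetric sigmoid. At every normalizable fixed point which is not the indicator of a MIS, the Jacobian of $\Nh$ has a real eigenvalue greater than $1$.
\end{restatable}

For convex $h$, a transfer of weight along any edge of a cluster lowers the energy, much as in Bomze's regularization of the clique problem \cite{Bo}. This argument fails on the concave part of a sigmoid. We show that the clusters which escape it are stars, and treat those separately.

\subsubsection{Basins of attraction}
Together, these results describe the limit of almost every orbit.

\begin{restatable}{theorem}{thmain}\label{th_main}
Let $h$ be a tame, non-flat, $C^1$ activation which is convex or a symmetric sigmoid, for instance any $p_{a,t}$ or $s_a$. For every graph, the set of weights $x^0\in(0,\infty)^n$ whose orbit converges to the indicator of a maximal independent set is open, and its complement in $(0,\infty)^n$ has Lebesgue measure zero.
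\end{restatable}

Thus, if the weights are drawn from a density, or perturbed by an arbitrarily small noise with a density which keeps them positive, \IGN{} with such an activation finds a MIS with probability one. No minimal amount of non-linearity is required.

\section{The role of the hypotheses}\label{sec_sharp}
\subsection{The path graph of order 3}
Let $P_3$ be the path $1-2-3$. Its two MIS have indicators $(0,1,0)$ and $(1,0,1)$. This graph already refutes (C2), read as a statement about an activation chosen independently of the weights.

\begin{proposition}\label{prop_ties}
For every activation there are weights $x_2>x_1>x_3>0$ on $P_3$ whose orbit does not converge to the indicator of a MIS.
\end{proposition}
\begin{proof}
The orbit of $(1,1,1)$ consists of multiples of vectors $(1,\rho,1)$. We have $h(u)/u\le h(v)/v$ whenever $0<u\le1/2\le v\le1$. So, if $\rho\le1$, the next ratio is
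\[
\frac{h(\rho/(2+\rho))}{h(1/(1+\rho))}\le\rho\,\frac{1+\rho}{2+\rho}\le\frac23\rho .
\]
This orbit therefore tends to $(1,0,1)$. The closure of the connected set $\{x_2>x_1>x_3>0\}$ contains $(1,1,1)$ and $(0,1,0)$. By proposition~\ref{prop_open}, this set meets both basins, which are open and disjoint. They cannot cover it.
\end{proof}

The same graph shows that two hypotheses of theorem~\ref{th_main} cannot be omitted.

\begin{restatable}{proposition}{propexamples}\label{prop_examples}
On $P_3$:
\begin{enumerate}
\item[(a)] for the tame, smooth, convex activation $h(y)=e^{2-2/y}$, a nonempty open set of weights converges to $(1,0,0)$;
\item[(b)] there is a tame, non-flat, $C^1$ sigmoid for which $(\frac14,\frac7{10},\frac14)$ is an attractive fixed point.
\end{enumerate}
\end{restatable}

\subsection{Activations which are not tame}
Conjecture (C1) does not hold in the full class of definition~\ref{def_act}.

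\begin{restatable}{theorem}{thsmooth}\label{th_smooth}
There are a simple graph, a $C^\infty$ activation with $h'>0$ and $h''>0$ on $[0,1]$, and positive weights whose orbit does not converge.
\end{restatable}

As in the classical examples for smooth gradient descent \cite{PM,AMA}, the orbit follows a valley of infinite length. The work lies in producing such a valley with an energy of the restricted form \eqref{eq_energy}, using unweighted edges and one convex function.

\section{The assignment problem}\label{sec_ap}
Iterative cross normalization \cite[Section 7]{G20} replaces each entry $X_{ij}$ of a positive square matrix by
\[
h\left(\frac{X_{ij}}{\sum_lX_{il}+\sum_lX_{lj}-X_{ij}}\right).
\]
This is \IGN{} on the graph which joins two entries when they share a row or a column. The indicators of its MIS are the permutation matrices, so theorems~\ref{th_conv} and~\ref{th_main} give the following.

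\begin{corollary}
For $h$ as in theorem~\ref{th_main}, iterative cross normalization converges for every positive square matrix. For almost every such matrix the limit is a permutation matrix.
\end{corollary}

\section{Additional remarks and discussion}\label{sec_disc}
\subsection{The regularized iteration}
The map of \cite{G26} is $x_i^+=x_i/(x_i+\gamma\sum_jA_{ij}v_jx_j/v_i)$, with $\gamma>0$ and $v>0$. In the variables $v_ix_i$, it is \eqref{eq_gen} for the matrix $\gamma A$ and the functions $h_i(y)=v_iy$. Its convergence is thus a linear case of theorem~\ref{th_conv}.

\subsection{Unshifted powers}
The experiments of \cite[Section 6]{G20} returned non-maximal sets when $h'(0)=0$, which suggested a conflict between maximality and quadratic local convergence. In exact arithmetic there is no such conflict. For $h(y)=y^2$, almost every orbit tends to a MIS by theorem~\ref{th_main}, and the weights outside it eventually satisfy $x_j^{k+1}\le2(x_j^k)^2$. By proposition~\ref{prop_norm}, non-maximal outputs for power activations must be due to finite precision or to the stopping rule.

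\section{Conclusion}
For the power and sigmoid activations with which it was proposed, \IGN{} converges on every graph and reaches a maximal independent set from almost all positive weights. Convergence alone requires only a tame, continuous, strictly increasing function vanishing at $0$.

We have not bounded the number of iterations or the weight of the set obtained. We also do not know whether the conclusion of theorem~\ref{th_main} survives without tameness, or without the $C^1$ assumption: theorem~\ref{th_smooth} does not provide a set of non-convergent orbits of positive measure.

\appendix
\section{Proofs}

\propenergy*
\begin{proof}
Write $s=Bx$. The update means that $s_i=x_i/g_i(x_i^+)$. As $\partial_iE(x)=s_i-x_i/g_i(x_i)$, this gives (a).

Let $R_i=x_i^+/x_i$ and $Q=\sum_{i,j}B_{ij}x_ix_j(R_i-R_j)^2$. By symmetry of $B$,
\[
(x^+)^tBx^+=\sum_is_ix_iR_i^2-\frac Q2=\sum_i\frac{(x_i^+)^2}{g_i(x_i^+)}-\frac Q2,
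\qquad x^tBx=\sum_i\frac{x_i^2}{g_i(x_i^+)} .
\]
Hence
\[
E(x)-E(x^+)=\frac Q4+\sum_i\int_{x_i}^{x_i^+}t\Big(\frac1{g_i(t)}-\frac1{g_i(x_i^+)}\Big)dt .
\]
Each integral is nonnegative, whatever the order of its endpoints, because $g_i$ is increasing. This proves (b), and shows that $E(x)-E(x^+)\ge Q/4$.

Finally $x_i^+/g_i(x_i^+)=R_is_i$, so that
\[
\partial_iE(x^+)=\sum_jB_{ij}x_j(R_j-R_i).
\]
The Cauchy--Schwarz inequality gives $(\partial_iE(x^+))^2\le s_i\sum_jB_{ij}x_j(R_j-R_i)^2$. Multiply by $g_i(x_i^+)=x_i/s_i$ and sum over $i$. The right side becomes $Q$, and (c) follows.
\end{proof}

\thconv*
\begin{proof}
We discard the nodes with a zero row, so that $x^k\in\Omega$ for $k\ge1$.

\emph{Step 1: there is $M$ such that $x_i^k\le Mg_i(x_i^k)$ for all $i$ and all $k\ge1$.} By (T1), $h_i(y)/y$ has a limit in $[0,\infty]$ at $0$. If it is finite, $t/g_i(t)$ is bounded. Suppose that it is infinite. Let $C$ bound all the numbers $(Bx^k)_i$, and choose $\delta\in(0,C)$ such that $h_i(t/C)\ge t$ for $t\le\delta$. Then
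\[
x_i^{k+1}\ge h_i(x_i^k/C)\ge\min\{x_i^k,\delta\}.
\]
So $x_i^k$ stays away from $0$, and $x_i^k/g_i(x_i^k)$ is again bounded.

\emph{Step 2: the numbers $\Gamma_k=\big(\sum_ix_i^k(\partial_iE(x^k))^2\big)^{1/2}$ have a finite sum.} The sequence $E(x^k)$ is nonincreasing and has a limit $E_\infty\ge0$. Put $f_k=E(x^k)-E_\infty$. Step 1 and proposition~\ref{prop_energy}(c) give
\[
\Gamma_{k+1}^2\le4M(f_k-f_{k+1}).
\]
If some $f_k$ is zero, then $\Gamma_j=0$ for all $j>k$. Otherwise consider
\[
f(z)=E(z_1^2,\dots,z_n^2)-E_\infty
\]
on the bounded open set of those $z>0$ at which it is defined and positive. It is tame by (T2). At $z=\sqrt{x^k}$ we have $f=f_k$ and $\norm{\nabla f}=2\Gamma_k$. Take a concave $\Psi$ as in (T3). For large $k$ we get $\Gamma_k>0$ and
\[
\Psi(f_k)-\Psi(f_{k+1})\ge\frac{f_k-f_{k+1}}{2\Gamma_k}\ge\frac{\Gamma_{k+1}^2}{8M\Gamma_k}\ge\frac{2\Gamma_{k+1}-\Gamma_k}{8M}.
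\]
Summing from a large index $l$ yields $\sum_{k>l}\Gamma_k\le\Gamma_l+8M\Psi(f_l)$.

\emph{Step 3: each component converges.} Fix $i$ and suppose that $x_i^k$ does not tend to $0$. Choose $\varepsilon>0$ such that $x_i^k\ge2\varepsilon$ infinitely often, and put $w_k=1/g_i(x_i^k)$. By proposition~\ref{prop_energy}(a),
\[
|w_{k+1}-w_k|\le\varepsilon^{-3/2}\Gamma_k\qquad\text{whenever }x_i^k\ge\varepsilon .
\]
Choose $l$ with $x_i^l\ge2\varepsilon$ and $\varepsilon^{-3/2}\sum_{k\ge l}\Gamma_k<1/g_i(\varepsilon)-1/g_i(2\varepsilon)$. By induction, $w_k<1/g_i(\varepsilon)$, that is $x_i^k>\varepsilon$, for all $k\ge l$. So $w_k\ge1$ has summable increments, and $x_i^k=h_i(1/w_k)$ converges.
\end{proof}

\propnorm*
\begin{proof}
Let $x^*$ be the limit given by theorem~\ref{th_conv}. If it is normalizable, it is fixed by continuity. Suppose then that $Z=\{i:(Bx^*)_i=0\}$ is not empty. The set $O=\{j:x_j^*=0\}$ contains $Z$ and all its neighbors. Put $m_k=\max_{j\in O}x_j^k$, which tends to $0$.

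If $m_{k+1}$ is attained at $j\in Z$, then $x_j^{k+2}\ge h(1/n)$, which is impossible for large $k$. So it is eventually attained at a node $j$ with $(Bx^*)_j>0$. Hence there is a constant $C\ge n$ such that $m_{k+1}\le h(Cm_k)$ for all large $k$.

Fix $i\in Z$ and put $y_k=\N_i(x^k)>0$. Then $h(y_k)=x_i^{k+1}\le m_{k+1}$, so $y_k\to0$. Moreover $(Bx^{k+1})_i\le Cm_{k+1}$, so
\begin{equation}\label{eq_y}
y_{k+1}\ge\frac{h(y_k)}{Cm_{k+1}} .
\end{equation}
If $h'(0)>0$, this gives $y_{k+1}\ge2y_k$ for large $k$, a contradiction.

Now let $h'(0)=0$ and put $F=Ch$. Write $F(t)=t^{a(t)}$ for small $t>0$. There is $t_0<C^{-2}$ such that, on $(0,t_0]$, we have $F(t)\le t/2$ and the function $a$ is at least $1$, bounded and monotone. Boundedness follows from non-flatness. Monotonicity follows from (T1), since (T2) allows us to adjoin the logarithm.

Take $l$ large, with $Cm_l\le t_0$, and define $\mu_l=Cm_l$ and $\mu_{k+1}=F(\mu_k)$. Then $\mu_k$ decreases to $0$, and $Cm_k\le\mu_k$ for $k\ge l$ by induction. From $h(y_k)\le m_{k+1}\le h(\mu_k)$ we get $y_k\le\mu_k$. From \eqref{eq_y} we get
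\begin{equation}\label{eq_y2}
y_{k+1}\ge\frac{F(y_k)}{C\mu_{k+1}}\ge\frac{F(y_k)}{\sqrt{\mu_{k+1}}}\ge F(y_k).
\end{equation}
Choosing $q$ with $\mu_{l+q}\le y_l$, we thus have $\mu_{k+q}\le y_k\le\mu_k$ for all $k\ge l$. Put $\theta_k=a(y_k)/a(\mu_k)$. As $\log a$ is monotone and bounded, telescoping gives
\[
\sum_{k\ge l}|\log\theta_k|\le\sum_{k\ge l}|\log a(\mu_{k+q})-\log a(\mu_k)|<\infty .
\]
So the products $\Pi_k=\theta_l\cdots\theta_{k-1}$ are bounded.

Finally let $\rho_k=\log y_k/\log\mu_k>0$. Take logarithms in \eqref{eq_y2} and divide by $\log\mu_{k+1}=a(\mu_k)\log\mu_k<0$. This gives $\rho_{k+1}\le\theta_k\rho_k-1/2$. The positive sequence $\rho_k/\Pi_k$ therefore loses at least $1/(2\sup_j\Pi_j)$ at each step, which is absurd.
\end{proof}

\propunstable*
\begin{proof}
Let $x$ be the fixed point, $s=Bx$ and $y=\N(x)$, so that $x_i=h(y_i)$. The Jacobian is
\begin{equation}\label{eq_jac}
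J_{ij}=\frac{h'(y_i)}{s_i}\,(\delta_{ij}-y_iB_{ij}).
\end{equation}
There is a cluster $K$ with at least two nodes. If $i\notin K$ and $j\in K$, then $y_iB_{ij}=0$. So the eigenvalues of the principal submatrix $J[K]$ are eigenvalues of $J$. For $i\in K$ we have $0<y_i<1$, and we put
\[
e_i=\frac{h'(y_i)}{s_i}=\frac{y_ih'(y_i)}{h(y_i)}>0,\qquad d_i=1-\frac{1-1/e_i}{y_i}.
\]
Then $J[K]=I-DH$, where $D=\diag(e_iy_i)$ and $H=A[K]+\diag(d_i)$. The matrix $DH$ is similar to the symmetric matrix $D^{1/2}HD^{1/2}$. It therefore suffices to find $v$ with $v^tHv<0$.

Call $i\in K$ \emph{low} if $y_i$ lies in the interval of convexity of $h$, which is $[0,1]$ or $[0,1/2]$, and \emph{high} otherwise. A low node has $e_i>1$, hence $d_i<1$. If two low nodes $i,j$ are adjacent, then $v=\ind(\{i\})-\ind(\{j\})$ gives $v^tHv=d_i+d_j-2<0$. This settles the convex case.

There remains the case of a symmetric sigmoid with no two adjacent low nodes. Adjacent nodes satisfy $y_i+y_j\le1$, so no two high nodes are adjacent either. A high node has weight greater than $1/2$, whereas a low node has $s_i=h(y_i)/y_i\le1$. Each low node thus has exactly one neighbor in $K$. Hence $K$ is a star, with a high center $c$ and $m\ge1$ low leaves.

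Let $r$ be the total weight of the leaves and let $\ell$ be a heaviest leaf. Put
\[
q=y_\ell=\frac{x_\ell}{x_c+x_\ell},\qquad p=1-y_c=\frac r{x_c+r},
\]
so that $q\le p<1/2$. Symmetry and convexity give $h'(y_c)=h'(p)\ge h(q)/q$. Consequently
\[
e_cp=\frac{h'(y_c)\,p(1-p)}{x_c}\ge\frac{h(q)(1-q)}{x_c}=q,
\]
and
\[
d_c=\frac r{x_c}\Big(\frac1{e_cp}-1\Big)\le\frac r{x_c}\cdot\frac{x_c}{x_\ell}\le m .
\]
Take $v=1$ at the center and $v=-1$ on the leaves. Then $v^tHv=d_c+\sum_{i\ne c}d_i-2m<0$.
\end{proof}

\thmain*
\begin{proof}
Openness follows from proposition~\ref{prop_open}. Connected components evolve independently and an isolated node takes the weight $1$ at once. By Fubini's theorem we may thus assume that the graph is connected and that $n\ge2$.

Let $\pi(x)=x/\sum_ix_i$. Since $\Nh$ is invariant under scaling, the points $\pi(x^k)$ form an orbit of the $C^1$ map $T=\pi\circ\Nh$ of the open simplex $\Delta$. The set of exceptional weights is a cone, so it suffices to show that its trace on $\Delta$ is null in $\Delta$.

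\emph{Step 1: preimages of null sets under $T:\Delta\to\Delta$ are null.} In the coordinates $\log x_i$, the differential of $\Nh$ at $x>0$ is $\diag(e)(I-P)$, where
\[
e_i=\frac{y_ih'(y_i)}{h(y_i)}>0,\qquad y=\N(x),\qquad P_{ij}=\frac{B_{ij}x_j}{(Bx)_i}.
\]
The differential of $T$ is the induced map on $\R^n/\R\ONE$. The matrix $P$ is stochastic and irreducible, and $\nu_i=x_i(Bx)_i$ satisfies $\nu^tP=\nu^t$. If $\diag(e)(I-P)v=c\ONE$, then $c\sum_i\nu_i/e_i=\nu^t(I-P)v=0$. So $c=0$, $Pv=v$, and $v$ is constant. Thus $T$ is a local diffeomorphism. The claim follows by covering $\Delta$ with countably many open sets on which $T$ is a diffeomorphism.

\emph{Step 2: few orbits stay near an unstable fixed point.} Let $x$ be a normalizable fixed point which is not the indicator of a MIS. Extend $h$ to a $C^1$ function on $\R$. Then $T$ is $C^1$ near its fixed point $\pi(x)$ in the hyperplane of $\Delta$. Its differential $L$ there is conjugate to the map induced by $J$ on $\R^n/\R x$. Since $Jx=0$, proposition~\ref{prop_unstable} shows that $L$ has an eigenvalue greater than $1$.

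Split the tangent space as $V_+\oplus V_-$, according to the eigenvalues of modulus greater than $1$ and at most $1$. Then $V_+\ne0$. There are norms on these spaces and constants $1<\kappa_-<\kappa_+$ such that $\norm{Lv}\ge\kappa_+\norm v$ on $V_+$ and $\norm{Lv}\le\kappa_-\norm v$ on $V_-$. Use the maximum of the two norms on the sum. Choose an open ball $U$ around $\pi(x)$ on which $T$ differs from its linearization by an $\eta$-Lipschitz map, where $\eta=(\kappa_+-\kappa_-)/2$.

Let $\Sigma_U$ be the set of points whose whole orbit lies in $U$. Suppose that the difference $v=v_++v_-$ of two points of $\Sigma_U$ satisfies $\norm{v_+}\ge\norm{v_-}$. The difference $v'$ of their images then satisfies
\[
\norm{v'_+}\ge(\kappa_+-\eta)\norm{v_+}=(\kappa_-+\eta)\norm{v_+}\ge\norm{v'_-}.
\]
This can be iterated. Since $\kappa_+-\eta>1$ and $U$ is bounded, $v=0$. So $\Sigma_U$ is the graph of a Lipschitz map from a subset of $V_-$ to $V_+$, and it is null.

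\emph{Step 3.} Countably many of the balls $U$ cover the projections of all the fixed points considered in step 2. By theorem~\ref{th_conv} and proposition~\ref{prop_norm}, an orbit which does not converge to the indicator of a MIS converges to one of these fixed points. Its projection eventually stays in one of the chosen balls. Thus $\pi(x^0)$ belongs to the countable union of the sets $T^{-k}(\Sigma_U\cap\Delta)$, which is null by steps 1 and 2.
\end{proof}

\propexamples*
\begin{proof}
(a) We have $h''(y)=4h(y)(1-y)/y^4>0$ on $(0,1)$. Consider the weights $(u,v,w)$ with $1/2<u<1$, $0<v<1/10$ and $0<w<v^3$. Their normalization satisfies $y_1>5/6$, $v/2<y_2<2v$ and $y_3<v^2$. Hence
\[
1>u^+>e^{-2/5}>\tfrac12,\qquad e^{2-4/v}<v^+<e^{2-1/v}<\tfrac v2,
\]
\[
w^+<e^{2-2/v^2}<e^{6-12/v}<(v^+)^3 .
\]
The set is invariant, $v$ and $w$ tend to $0$, and $u$ tends to $1$.

(b) Prescribe the following values:
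\[
\begin{array}{c|ccccc}
y&0&5/19&1/2&7/12&1\\\hline
h(y)&0&1/4&1/2&7/10&1\\
h'(y)&0.9&0.96&3&0.73&0.7
\end{array}
\]
The slopes of the four chords are $0.95$, $19/18$, $2.4$ and $0.72$. Each lies strictly between the derivatives prescribed at its endpoints. On each interval we can therefore choose $h'$ continuous, piecewise affine and strictly monotone, with the required endpoint values and mean. This defines a piecewise quadratic $C^1$ sigmoid with $h'(0)>0$.

The vector $x=(\frac14,\frac7{10},\frac14)$ has $\N(x)=(\frac5{19},\frac7{12},\frac5{19})$, so it is fixed. By \eqref{eq_jac},
\[
J_{11}=J_{33}=0.96\cdot\tfrac{280}{361}<0.745,\qquad J_{22}=0.73\cdot\tfrac{25}{72}<0.254 .
\]
The vectors $x$ and $(1,0,-1)$ are eigenvectors, for the eigenvalues $0$ and $J_{11}$. The trace shows that the third eigenvalue is $J_{11}+J_{22}\in(0,1)$. So the spectral radius is less than $1$.
\end{proof}

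\thsmooth*
\begin{proof}
We build a function $W$ of nine variables with an oscillating valley, realize it as an energy, and show that an orbit follows the valley.

\emph{Step 1: the valley.} Write $u\in\R^9$ as $(a_1,b_1,\dots,a_4,b_4,u_9)$ and put $\sigma=a_3$. For $t>0$ let $\alpha(t)=e^{-1/t}$ and $\beta(t)=\alpha(t)\sin(1/t)$. Extended by $0$, both are smooth on $\R$. For a small $\varepsilon>0$ define
\[
f_1(t)=f_2(t)=t+\varepsilon t^2,\qquad f_3(t)=t+\varepsilon\alpha(t),\qquad f_4(t)=t+\varepsilon^3\beta(t).
\]
These functions have positive derivatives on $[-1,1]$. For $|a|,|b|\le1/2$, consider the gap in Young's inequality,
\[
Y_j(a,b)=\int_0^af_j+\int_0^bf_j^{-1}-ab=\int_{f_j(a)}^b\big(f_j^{-1}(t)-a\big)\,dt .
\]
It is the product of $(b-f_j(a))^2$ and a smooth positive function. Define the linear forms
\begin{align*}
\ell_1&=a_3-a_4,&\ell_3&=(b_1-a_1)-(b_2-a_2)-(b_4-a_4),\\
\ell_2&=(a_1-a_2)-(b_3-a_3),&\ell_4&=\textstyle\sum_{i=1}^9i\,u_i,
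\end{align*}
and, for $\norm u_\infty\le1/2$, the nonnegative function
\[
W_0(u)=\sum_{j=1}^4Y_j(a_j,b_j)+\tfrac12(\ell_1^2+\ell_2^2+\ell_3^2)+2\ell_4^2 .
\]
Let $w(u)\in\R^8$ have the components $b_j-f_j(a_j)$ and $\ell_j$, for $1\le j\le4$. Then $W_0=\sum_l\kappa_lw_l^2$ with smooth positive functions $\kappa_l$. For each small $\sigma>0$, the equation $w=0$ has exactly one solution $\gamma(\sigma)$. It is determined by
\begin{equation}\label{eq_curve}
a_3=a_4=\sigma,\qquad a_1-a_2=\varepsilon\alpha(\sigma),\qquad a_1+a_2=\varepsilon\sin(1/\sigma),
\end{equation}
together with $b_j=f_j(a_j)$ and $\ell_4=0$. In particular $\norm{\gamma(\sigma)}=O(\varepsilon+\sigma)$.

The functions $(\sigma,w)$ are local coordinates at each point of this curve. Indeed, $d\sigma=0$ and $dw=0$ first give $da_3=da_4=db_3=db_4=0$, then $da_1=da_2$ and $(a_1-a_2)\,da_1=0$. As $a_1\ne a_2$, it follows that $du=0$.

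Call a smooth function $F$ on $\R$ \emph{admissible} if $F=0$ on $(-\infty,0]$, $F'>0$ on $(0,\infty)$ and $\norm F_{C^3}\le\varepsilon$. We put $W=W_0+F(\sigma)$, for an admissible $F$ to be chosen in step 3. Define the symmetric matrix $K$ by
\[
u^tKu=\sum_j(a_j-b_j)^2+\ell_1^2+\ell_2^2+\ell_3^2 .
\]
Its entries are integers, $|K_{ij}|\le3$ and $K\ONE=0$. By the definition of the $Y_j$,
\[
W(u)=\tfrac12u^tKu+2\ell_4^2+\sum_{i=1}^9P_i(u_i),
\]
where the $P_i$ are smooth and have $C^3$ norms $O(\varepsilon)$ on $[-1/2,1/2]$, uniformly in $F$.

\emph{Step 2: the graph and the activation.} Let $N=(9!)^2$ and $\hat A_{ij}=N(4+K_{ij}/(ij))$. This is a symmetric matrix of positive integers. Take nine classes of $L$ nodes, with $L$ even and larger than all its entries. Put an $\hat A_{ii}$-regular graph on class $i$ and an $\hat A_{ij}$-regular bipartite graph between distinct classes $i$ and $j$. On weights which are constant on classes, \IGN{} on this simple graph is the iteration \eqref{eq_gen} for $\hat A$. We work with the latter.

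Extend $y/(1-y)$ from $[0,1/2]$ to a smooth function on $[0,1]$ with positive second derivative, and divide it by its value at $1$. This gives a convex activation $h_0$ whose inverse $g_0$ equals $t/(t+r)$ on $[0,r]$, for some $r>0$. Put $\theta=r/(180N)$ and $x_i^*=i\theta$, and use the coordinates $x_i=x_i^*(1+u_i)$. Since $K\ONE=0$ and $1+\dots+9=45$,
\[
\hat Ax^*=r\ONE,\qquad(x-x^*)^t\hat A(x-x^*)=N\theta^2(u^tKu+4\ell_4^2).
\]
Fix a smooth cutoff $\chi$, equal to $1$ on $[-1/19,1/19]$ and supported in $(-1/18,1/18)$, and let
\[
P(t)=N\theta^2\sum_i(\chi P_i)(t/x_i^*-1).
\]
The nine terms have disjoint supports, contained in $(0,r)$. Define $g(t)=t/(t+r-P'(t))$ on $[0,r]$ and $g=g_0$ on $[r,1]$. This function is smooth and $\norm{g-g_0}_{C^2}=O(\varepsilon)$. Fix $\varepsilon$ small enough. Then, for every admissible $F$, $h=g^{-1}$ is a smooth activation with $h''>0$, and $h'$ lies between positive constants independent of $F$.

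On a neighborhood of the box $\mathcal B=\{\norm u_\infty\le1/20\}$, the energy \eqref{eq_energy} is, up to additive constants,
\[
\tfrac12x^t\hat Ax-r\sum_ix_i+\sum_iP(x_i),\qquad\text{that is,}\qquad N\theta^2W(u).
\]
For $u\in\mathcal B$, the weights $x_i$ and $x_i^+$ are bounded away from $0$. So, by proposition~\ref{prop_energy}(a), $\norm{u^+-u}$ and $\norm{\nabla W(u)}$ are within constant factors of each other. By part (b), the energy drops by at least a constant times $\norm{u^+-u}^2$. Moreover $\norm{\nabla W}^2=O(W)$ on $\mathcal B$, as one sees by expanding $W(u-\tau\nabla W(u))\ge0$ for a small fixed $\tau$. Hence there is $C$, independent of $F$, such that for $u\in\mathcal B$
\begin{equation}\label{eq_step}
\norm{u^+-u}\le C\sqrt{W(u)},
\end{equation}
and, if also $u^+\in\mathcal B$,
\begin{equation}\label{eq_drop}
W(u)-W(u^+)\ge C^{-1}\norm{\nabla W(u)}\,\norm{u^+-u}\ge C^{-2}\norm{\nabla W(u)}^2 .
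\end{equation}

\emph{Step 3: the slope of the valley.} Let $\sigma_m=1/(\pi(m+\frac12))$ and $\eta_m=(\sigma_m-\sigma_{m+1})/10$. Since $\varepsilon$ is small, there is $m_0\ge2$ such that $\norm{\gamma(\sigma)}_\infty\le1/40$ for $0<\sigma\le\sigma_{m_0}$. In particular $\eta_m\le1/400$ for $m\ge m_0$. For these $m$, consider the compact sets
\[
T_m=\{u\in\mathcal B:\ \sigma_{m+1}\le\sigma\le\sigma_{m_0},\ W_0(u)\le\lambda_m\}.
\]
We claim that there are $\lambda_m,c_m>0$, independent of $F$, such that on $T_m$
\begin{equation}\label{eq_tube}
\norm{u-\gamma(\sigma)}\le\eta_m,\qquad\norm{\nabla W(u)}\ge c_m\sqrt{W_0(u)} .
\end{equation}
The first inequality holds for small $\lambda_m$ by compactness. For the second, define a vector field $X$ near the arc $\gamma([\sigma_{m+1},\sigma_{m_0}])$ by $d\sigma(X)=0$ and $dw(X)=w$. Then $\norm X=O(\sqrt{W_0})$, while
\[
dW(X)=dW_0(X)=2W_0+O(W_0^{3/2})\ge W_0
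\]
near the arc. This proves the claim. On the arc itself $\nabla W=F'(\sigma)\nabla\sigma\ne0$, so $W$ has no critical point in $T_m$.

Reduce the $\lambda_m$ so that they decrease, are at most $1$, and satisfy
\begin{equation}\label{eq_lambda}
C\sqrt{\lambda_m}\le\eta_{m+1},\qquad3C\sqrt{\lambda_m}\le c_m\eta_m .
\end{equation}
We now choose
\[
F(\sigma)=\varepsilon'\sum_{j\ge m_0}2^{-j}\lambda_{j+1}\,\alpha(\sigma-\sigma_j).
\]
Each derivative of $\alpha$ is bounded, so $F$ is smooth, and it is admissible for a small $\varepsilon'\in(0,1]$. It also satisfies $F(\sigma_{m-1})\le\lambda_{m+1}/2$ for all $m\ge m_0$.

\emph{Step 4: the orbit.} Start at $u^0=\gamma(\sigma_{m_0})$. As long as the orbit stays in $\mathcal B$, $W$ does not increase. Thus $F(\sigma)\le W\le F(\sigma_{m_0})$, and $\sigma\le\sigma_{m_0}$. We show by induction on $m\ge m_0$ that the orbit stays in $\mathcal B$ up to a time $k_m$ at which
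\begin{equation}\label{eq_ind}
\sigma_m-\eta_m\le\sigma(u^{k_m})\le\sigma_m,\qquad W(u^{k_m})\le\lambda_m .
\end{equation}
For $m=m_0$ take $k_m=0$.

Assume \eqref{eq_ind}. Consider a point of $T_m$ with $W\le\lambda_m$. By \eqref{eq_step} and \eqref{eq_lambda} it moves by at most $\eta_{m+1}$, so by \eqref{eq_tube} its successor is in $\mathcal B$. Hence, from time $k_m$, the orbit remains in $T_m$ as long as $\sigma>\sigma_{m+1}$. It cannot do so forever: $\norm{\nabla W}$ has a positive minimum on $T_m$, and \eqref{eq_drop} would make $W$ negative. Let $k_{m+1}$ be the first time after $k_m$ at which $\sigma\le\sigma_{m+1}$. The bound on the last step gives $\sigma(u^{k_{m+1}})\ge\sigma_{m+1}-\eta_{m+1}$.

Suppose that $W(u^{k_{m+1}})>\lambda_{m+1}$. If $k_m\le k<k_{m+1}$ and $\sigma(u^k)\le\sigma_{m-1}$, then $F(\sigma(u^k))\le W(u^k)/2$, so $W_0(u^k)\ge W(u^k)/2$. By \eqref{eq_drop} and \eqref{eq_tube},
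\[
\sqrt{W(u^k)}-\sqrt{W(u^{k+1})}\ge\frac{W(u^k)-W(u^{k+1})}{2\sqrt{W(u^k)}}\ge\frac{c_m}{3C}\norm{u^{k+1}-u^k}.
\]
Since $\sigma_m+\eta_m\le\sigma_{m-1}$, summation and induction on $k$ give
\[
\norm{u^k-u^{k_m}}\le3C\sqrt{\lambda_m}/c_m\le\eta_m\qquad(k_m\le k\le k_{m+1}).
\]
Then $\sigma(u^{k_{m+1}})\ge\sigma_m-2\eta_m>\sigma_{m+1}$, a contradiction. This completes the induction.

At time $k_m$, \eqref{eq_ind} and the convexity of $1/\sigma$ show that $1/\sigma$ is within $\pi/10$ of $\pi(m+\frac12)$. By \eqref{eq_curve} and \eqref{eq_tube}, we then have $(-1)^m(a_1+a_2)\ge\varepsilon/2-2\eta_m$. As $k_m\to\infty$ and $\eta_m\to0$, the orbit has no limit.
\end{proof}

\end{document}
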